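# A better approximation for cutting a few vertices from a graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a cheapest cut that has exactly $k$ of the $n$ vertices of a graph on one side. The approximation ratios known for it are $O(1+k/\log n)$, due to Feige, Krauthgamer and Nissim, and $O(\log n)$, due to Räcke.

We give a randomized polynomial time algorithm whose ratio is $O\big(\sqrt{\log(2+k/\log n)}\big)$ when $k$ is at most polylogarithmic in $n$, and $O(\log(2+k/\log n))$ for every $k$. The cut it finds separates exactly $k$ vertices.

## 1 Introduction

Consider an undirected graph $G(V,E)$ with $n$ vertices and nonnegative edge costs $c_{uv}$. For $X\subseteq V$, write $\delta(X)$ for the total cost of the edges that leave $X$. A set of exactly $k$ vertices defines a $(k,n-k)$ *cut*. The *minimum $(k,n-k)$ cut problem* asks for the cheapest such cut, whose cost we denote by $b_k$. The case $k=n/2$ is minimum bisection, so the problem is NP-hard. Our interest is in how well it can be approximated when $k$ is small.

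**Related work.** Feige, Krauthgamer and Nissim [FKN03] achieve the ratio $1+\epsilon k/\ln n$ in randomized polynomial time, for every fixed $\epsilon>0$. Räcke's decomposition trees [Räc08] give the ratio $O(\log n)$ for all $k$; see also [Zha14]. To our knowledge these are the best published guarantees. Already at $k=\log^2 n$, both are of order $\log n$.

More is known when the size constraint may be violated. For small set expansion there are bicriteria ratios $O(\sqrt{\log n\log(n/k)})$ [BFK+14] and $O(\log k)$ [HC16], and also a ratio logarithmic in the number of cut edges [ALLS24]. For balanced separators, Manurangsi and Trevisan [MT18] obtain a bicriteria ratio $O(\sqrt{\log r})$ in time $2^{O(n/r)}\mathrm{poly}(n)$. In a different direction, minimum bisection can be solved exactly in time single exponential in the number of cut edges [AKW26, Kum26]. That number may be large even when a cut separates few vertices.

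**Our results.** We prove the following tradeoff between running time and approximation ratio.

**Theorem 1** *Let $t\ge2$ be an integer and let $r=2+k/t$. There is a randomized algorithm, running in time $2^{O(t)}$ times a polynomial in the input size, that finds with high probability a $(k,n-k)$ cut of cost $O(\beta)\,b_k$, where*
$$\beta=\sqrt{\log r}+\min\left\{\log r,\ \frac{\log^2 r}{\log^{3/2}t}\right\}.$$

Taking $t=\Theta(\log n)$ gives two consequences.

**Corollary 2** *For every fixed $a$ and all $k\le\log^a n$, the minimum $(k,n-k)$ cut problem has a randomized polynomial time approximation with ratio $O\big(\sqrt{\log(2+k/\log n)}\big)$.*

**Corollary 3** *For all $k$, the problem has a randomized polynomial time approximation with ratio $O(\log(2+k/\log n))$.*

For instance, at $k=\log^2n$ the ratio drops from $O(\log n)$ to $O(\sqrt{\log\log n})$. Both earlier bounds are improved whenever $k=\omega(\log n)$ and $k=n^{o(1)}$. For $k=O(\log n)$ the approximation scheme of [FKN03] remains preferable, and for $k=n^{\Omega(1)}$ we only match [Räc08].

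Going below the square root in Corollary 2 would also improve on [MT18]. Indeed, take a bisection instance on $N$ vertices and a number $1\le r\le\sqrt N$. Pad the instance to $n=2^{N/r}$ vertices with a separate path of very costly edges. Then $k=N/2$ satisfies $k/\log_2n=r/2$, and time polynomial in $n$ is time $2^{O(N/r)}$.

Section 2 presents the algorithm, and Section 3 proves its main lemma. Section 4 treats terminals and vertex weights.

**Techniques.** We reduce the problem to subproblems on $r^{O(1)}$ vertices, at an additive loss of $O(\sqrt{\log r})$ in the ratio. The first step is the random contraction of [KS96], used and analyzed as in [FKN03]. We then partition the graph by local search. At each step, a semidefinite program yields either a small set that improves the partition, or a certificate that every cheap cut is approximately determined by a little information. We guess this information, first by a random walk of only $t$ steps and later by searching a subspace of low dimension. The walk is what keeps the guessing cost at $2^{O(t)}$ rather than $n^{O(t)}$. Dynamic programming restores the exact size.

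Several ingredients come from earlier work. The certificates are variants of the expander flows of Arora, Rao and Vazirani [ARV09] and the small-set expander flows of Arora, Ge and Sinop [AGS13]. As in [AGS13], we follow subspace enumeration by a minimum cut computation in the manner of [AL08]. Obtaining a small set from many small eigenvalues is due to Arora, Barak and Steurer [ABS15], and we use the heat kernel form of that argument [OW12]. Lemma 10, which we prove directly, plays the role of the structure theorem of [ARV09] and of its local version used in [MT18]. Related devices (guessing, changes of a partition, and entropy-based rounding of vector solutions) appear in a recent preprint on approximating all cuts by one tree [OT26].

## 2 The algorithm

For a function $f$ on vertices, $f(X)$ denotes its sum over $X$. We write $c(X,Y)$ for the cost of the edges between disjoint sets $X$ and $Y$, and $\deg(v)=\delta(\{v\})$. A missing edge has cost zero. Convex programs, eigenvectors and matrix exponentials are computed to polynomially many bits, and as usual we omit the resulting rounding errors.

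Fix for the analysis an optimal set $S$. If $b_k=0$, we can find an optimal set by subset sum on the components of the graph of positive-cost edges. Otherwise we try the polynomially many values $b'=2^ic_{uv}$ with $0\le i\le\lceil2\log_2 n\rceil$, one of which satisfies $b_k\le b'\le2b_k$. Replace each cost by
$$\min\{\lceil n^2c_{uv}/b'\rceil,\ n^4\}.$$
Now the costs are polynomially bounded integers and $\delta(S)\le b$, where $b=2n^2$. We may assume that $n$ is large. Since $\beta=O(\log n)$, a cut of new cost $O(\beta)b$ contains no edge of cost $n^4$, so its original cost is $O(\beta)b_k$. It therefore suffices to find a $(k,n-k)$ cut of new cost $O(\beta)b$.

Figure 1 outlines the algorithm. A vertex of a contracted graph represents a cluster of input vertices, and its *weight* is the size of that cluster. The notation $|X|$ counts vertices of the graph at hand.

> **Algorithm LOCALIZE.**
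>
> 1. *Contraction stage.* Contract random edges one at a time, obtaining graphs $G_0=G,G_1,G_2,\ldots$
> 2. For each graph $G_i$:
>    - 2.1. *Localization stage.* Partition $G_i$ into parts of at most $tr^{50}$ vertices.
>    - 2.2. *Combining stage.* Solve each part approximately for every target weight, and assemble a set of weight $k$, if one exists.
> 3. Return the cheapest set assembled.

Figure 1: One run of the algorithm.

### 2.1 The contraction stage

Each step picks an edge with probability proportional to its cost and merges its endpoints. Loops are deleted and the costs of parallel edges are added. The stage ends when no edge of positive cost remains. The next lemma is the argument of [FKN03, Lemma 4].

**Lemma 4** *With probability at least $e^{-t}$, there is an $i$ such that $S$ is a union of clusters of $G_i$ and, in $G_i$,*
$$|S|\le rt,\qquad \delta(S)\le b,\qquad \deg(S)\le3rb. \tag{1}$$

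**Proof:** Suppose that no edge leaving $S$ has been contracted yet, and that the edges inside $S$ cost more than $rb$. Conditioned on the next edge touching $S$, it lies inside $S$ with probability at least $(1+1/r)^{-1}$. Fewer than $k\le rt$ contractions can occur inside $S$. So with probability at least $(1+1/r)^{-k}\ge e^{-t}$, the cost inside $S$ falls to at most $rb$ before any edge leaving $S$ is contracted. At that moment $\deg(S)\le2rb+b$. $\square$

### 2.2 Improving a partition

Given a partition of the vertices, let $\kappa_v$ be the cost of the edges from $v$ to other parts. Call a set $Q$ *improving* if
$$\kappa(Q)>2\delta(Q).$$
Suppose we remove the vertices of such a set from their parts and make $Q$ a new part. The edges between parts that touch $Q$ cost at least $\kappa(Q)/2$ before this change, and $\delta(Q)$ after it. Other edges are unaffected, so the total cost between parts decreases. As costs are polynomially bounded integers, only polynomially many improvements can occur in a row.

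A family of nonnegative demands $H=(H_{uv})$ is *routable* if it can be routed as a multicommodity flow with capacities $c$. Let $\mathcal L_H$ be its Laplacian. For routable $H$ and $x\in[0,1]^V$, the triangle inequality along flow paths gives
$$x^{\mathsf T}\mathcal L_Hx\le\sum_{uv}H_{uv}|x_u-x_v|\le\sum_{uv}c_{uv}|x_u-x_v|. \tag{2}$$

Both remaining stages rest on the following lemma, which is proved in Section 3.

**Lemma 5** *There is a constant $C_0\ge1$ with the following property. We are given a graph on $N$ vertices, numbers $\kappa_v\ge0$, and parameters $K\ge3$, $1\le L\le\ln K$ and $\xi>0$. Put $\alpha=C_0\ln K/\sqrt L$ and $D=\mathrm{Diag}(\kappa)$. Let $\mathcal B$ be either of the families*
$$\mathcal B_1=\{D^{1/2}ZD^{1/2}:\ Z\succeq0,\ \operatorname{tr}Z\le N/K\},$$
$$\mathcal B_2=\{B\succeq0:\ B_{vv}\le\mu_v^2/(\xi K)\text{ for all }v\},$$
*where in the second case we are also given positive numbers $\mu_v\ge\kappa_v$. Then in polynomial time we can find one of the following:*

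*(a) a set $Q$ with $|Q|\le1024Ke^L$ and $\kappa(Q)>2\delta(Q)$;*

*(b) a routable $H$ and a matrix $B\in\mathcal B$ with $D\preceq\alpha\mathcal L_H+B+2\xi I$.*

### 2.3 The localization stage

**Lemma 6** *In time $2^{O(t)}\mathrm{poly}(n)$ we can compute a random partition of $G_i$ into parts of at most $tr^{50}$ vertices. If $S$ satisfies (1), then $\kappa(S)=O(\sqrt{\log r})\,b$ with probability $1-o(1)$.*

**Proof:** Within this proof, multiply all costs by $t/b$. This does not change which sets are improving. Put $\mu_v=1+\deg(v)$. Then $\kappa_v\le\mu_v$ for every partition, and (1) gives $\delta(S)\le t$ and $\mu(S)\le4rt$.

*The procedure.* Start with the partition into singletons. In each round, apply Lemma 5 with the family $\mathcal B_2$ and
$$\xi=1/r,\qquad K=2^{15}r^5,\qquad L=\ln K.$$
Thus $\alpha=O(\sqrt{\log r})$. Outcome (a) is an improving set of size at most $2^{40}r^{10}\le r^{50}$. We use it and begin a new round.

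In outcome (b), we run a random walk $z_1,\ldots,z_t$ from a uniformly random vertex. From $u$ the walk moves to $v\ne u$ with probability $c_{uv}/(2\mu_u)$, and otherwise it stays at $u$. For each of the polynomially many candidate values $m$ for the $\mu$-measure of a set, define
$$\hat f=\frac mt\sum_{j=1}^t\frac{e_{z_j}}{\mu_{z_j}},$$
where $e_z$ is a standard basis vector, and
$$\Psi(x)=\alpha\sum_{uv}c_{uv}|x_u-x_v|+\frac2r\sum_vx_v+(x-\hat f)^{\mathsf T}B(x-\hat f).$$
Minimize the convex function $\Psi$ over $[0,1]^V$ to within an additive $1/r$. Test whether some level set of the resulting $x$ is improving and has at most $r^2t$ vertices.

We try $2^{t+1}n^2$ independent walks. If an improving set is found, we use it and begin a new round. Otherwise we stop. The bounds on the running time and the part sizes are immediate. Since there are polynomially many rounds, it remains to show that a round with $\kappa(S)>1500\alpha t$ stops with probability at most $e^{-n}$.

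*A well connected piece of $S$.* For the analysis, start from $S$ and repeatedly split a piece $X$ into $Y$ and $X\setminus Y$ whenever
$$\mu(Y)\le\frac{\mu(X)}2\qquad\text{and}\qquad c(Y,X\setminus Y)<\frac{\mu(Y)}{16r}\sqrt{\frac{\mu(X)}{4rt}}.$$
Charge the split to the vertices of $Y$ in proportion to $\mu$. Between successive charges to a vertex, the measure of its piece at least halves. Hence all splits together cost at most
$$\frac{\mu(S)}{16r}\sum_{j\ge0}2^{-j/2}\le t.$$
For a final piece $X$, put $d_X=\alpha\delta(X)+3\mu(X)/r$. Then $\sum_Xd_X\le3\alpha t+12t\le15\alpha t$. So some final piece satisfies
$$\kappa(X)>100\,d_X. \tag{3}$$
Fix this piece, and consider the guess $m=\mu(X)$.

*The walk estimates $X$.* First consider the walk confined to $X$, in which every move out of $X$ is replaced by staying put. Start it from its stationary distribution $\mu_v/\mu(X)$. We claim that with probability at least $1/2$,
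$$(\mathbf 1_X-\hat f)^{\mathsf T}B(\mathbf 1_X-\hat f)\le\mu(X)/r. \tag{4}$$
If $|X|=1$, then $\hat f=\mathbf 1_X$. Otherwise the chain is lazy and reversible, and its conductance is at least $\frac1{32r}\sqrt{\mu(X)/(4rt)}$ because $X$ was not split. The spectral gap is at least half the squared conductance [SJ89], so it is at least $\gamma=\mu(X)/(2^{13}r^3t)$.

The vector $g(z)=\mu(X)B^{1/2}e_z/\mu_z$ has mean $B^{1/2}\mathbf 1_X$, and $\|g(z)\|^2\le2^{-15}r^{-4}\mu(X)^2$ because $B\in\mathcal B_2$. Its average along the walk is $B^{1/2}\hat f$. The expectation of the left side of (4) is therefore at most
$$\frac1{t^2}\sum_{i,j=1}^t(1-\gamma)^{|i-j|}\cdot\frac{\mu(X)^2}{2^{15}r^4}\le\frac2{\gamma t}\cdot\frac{\mu(X)^2}{2^{15}r^4}=\frac{\mu(X)}{2r}.$$
Markov's inequality proves the claim.

The actual walk has the same transition probabilities between distinct vertices of $X$, and it stays put with probability at least $1/2$. So each trajectory within $X$ is at least $2^{-t}/n$ times as likely under the actual walk as under the confined one. With probability at least $1-e^{-n}$, one of our walks satisfies (4).

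*The estimate yields an improving set.* By (4) we have $\Psi(\mathbf 1_X)\le d_X$, so the computed $x$ has $\Psi(x)\le2d_X$. A positive semidefinite quadratic form $q$ satisfies $q(y-y')\le2q(y)+2q(y')$. Applying this to each of the three terms in (b), and using (2), gives
$$(x-\mathbf 1_X)^{\mathsf T}D(x-\mathbf 1_X)\le2\Psi(x)+2\Psi(\mathbf 1_X)\le6d_X.$$
By averaging over $s\in[1/3,2/3]$, some level set $Q=\{v:x_v>s\}$ has
$$\delta(Q)\le3\sum_{uv} c_{uv}|x_u-x_v|\le6d_X.$$
Each $v\in X\setminus Q$ has $1-x_v\ge1/3$, so $\kappa(X\setminus Q)\le54d_X$. By (3), $\kappa(Q)>46d_X>2\delta(Q)$. Finally, $|Q|\le3\sum_vx_v\le3rd_X\le r^2t$, since $100d_X<\kappa(X)\le4rt$. Thus the round does not stop. $\square$

### 2.4 The combining stage

For the sake of recursion we allow each vertex a *price* $p_v$, of either sign. Consider a graph with costs, weights and prices. A *table of loss $\lambda$* contains, for each attainable weight $j$, a set $X_j$ of weight $j$ such that
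$$\delta(X_j)+p(X_j)\le\lambda\,\delta(Y)+p(Y)\qquad\text{for every set }Y\text{ of weight }j.$$
Prices are not multiplied by $\lambda$. This is why the losses of successive levels will add up rather than multiply.

**Lemma 7** *Fix a partition and a set $A$. Let $p'_v=p_v-\kappa_v$ for $v\in A$, and $p'_v=p_v+\kappa_v$ otherwise. Suppose that for the subgraph induced on each part we have a table of loss $\lambda$ with respect to $p'$. Then in polynomial time we can find, for each attainable $j$, a set $X$ of weight $j$ such that every $Y$ of weight $j$ satisfies*
$$\delta(X)+p(X)\le\lambda\,\delta(Y)+p(Y)+\delta(A)+\kappa(Y\triangle A).$$

**Proof:** Let $\delta_P$ be the cut function of the subgraph induced on a part $P$. Choose one entry from each table so that the weights sum to $j$ and the sum of the values $\delta_P+p'$ is least. The knapsack dynamic program does this in polynomial time. Let $X$ be the union of the chosen entries.

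An edge between parts that is cut by $X$ is either cut by $A$ or has an endpoint in $X\triangle A$. Also, $p'(X)+\kappa(A)=p(X)+\kappa(X\triangle A)$, and likewise for $Y$. Hence
$$\begin{aligned}\delta(X)+p(X)&\le\delta(A)+\kappa(A)+\sum_P\delta_P(X\cap P)+p'(X)\\&\le\delta(A)+\kappa(A)+\lambda\sum_P\delta_P(Y\cap P)+p'(Y).\end{aligned}$$
Since $\sum_P\delta_P(Y\cap P)\le\delta(Y)$, the lemma follows. $\square$

The next lemma supplies a partition together with a short list of candidates for $A$.

**Lemma 8** *Consider a graph on $N\le n$ vertices with integer costs bounded by $\mathrm{poly}(n)$. Let $3\le K\le N$ and $1\le L\le\ln K$. In time $K^{O(N/K)}\mathrm{poly}(n)$ we can find a partition into parts of at most $1024Ke^L$ vertices, and a list of $K^{O(N/K)}$ sets, such that for every set $Y$ some listed $A$ satisfies*
$$\delta(A)+\kappa(Y\triangle A)\le O(\ln K/\sqrt L)\,\delta(Y).$$

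**Proof:** Start from singletons and apply Lemma 5 with $\mathcal B_1$ and $\xi=1/(20N)$. Improve the partition until outcome (b) occurs, with $B=D^{1/2}ZD^{1/2}$. Let $R=\alpha\mathcal L_H+2\xi I$, which is positive definite.

At most $2N/K$ eigenvalues of $Z$ exceed $1/2$. Let $F$ be the space of all $f$ for which $D^{1/2}f$ is orthogonal to the corresponding eigenvectors. For $f\in F$ we have $f^{\mathsf T}Bf\le\frac12f^{\mathsf T}Df$, so (b) gives $f^{\mathsf T}Df\le2f^{\mathsf T}Rf$. Let $F'$ be the orthogonal complement of $F$ with respect to $R$. Then $\dim F'\le2N/K$.

Consider all sets $T=\{v:g_v>1/2\}$ with $g\in F'$. By the standard bound for $N$ halfspaces in dimension at most $2N/K$, their number is at most
$$\sum_{i\le2N/K}\binom Ni=K^{O(N/K)}.$$
We enumerate them by deciding one vertex at a time and testing feasibility by linear programming. For each such $T$, we list a set $A$ that minimizes $\alpha\delta(A)+\kappa(A\triangle T)$. This is a minimum cut computation, with each $v$ joined at cost $\kappa_v$ to a source if $v\in T$ and to a sink otherwise.

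Given $Y$, write $\mathbf 1_Y=f+g$ with $f\in F$ and $g\in F'$, and let $T$ be the set defined by $g$. On $Y\triangle T$ we have $|f_v|\ge1/2$. By orthogonality and (2),
$$\kappa(Y\triangle T)\le4f^{\mathsf T}Df\le8f^{\mathsf T}Rf\le8\,\mathbf 1_Y^{\mathsf T}R\,\mathbf 1_Y\le8\alpha\delta(Y)+\tfrac45.$$
Since $\kappa(Y\triangle T)$ and $\delta(Y)$ are integers, it follows that $\kappa(Y\triangle T)\le9\alpha\delta(Y)$. Comparing the listed $A$ with $Y$ gives $\alpha\delta(A)+\kappa(A\triangle T)\le10\alpha\delta(Y)$. Therefore $\delta(A)+\kappa(Y\triangle A)\le19\alpha\delta(Y)$. $\square$

A *shrinking step* applies Lemma 8, runs Lemma 7 for each listed $A$, and keeps the best set of each weight. If the parts are solved with loss $\lambda$, the step produces a table of loss $\lambda+O(\ln K/\sqrt L)$.

**Lemma 9** *For an induced subgraph of $G_i$ on at most $tr^{50}$ vertices, with any prices, a table of loss $O(\beta)$ can be computed in time $2^{O(t)}$ times a polynomial.*

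**Proof:** Let $N_0=1024r^{102}$. If the graph has more than $N_0$ vertices, perform a shrinking step with $K=r^{51}$ and $L=\ln K$. Its list has size $\exp(O(t\ln r/r))=2^{O(t)}$, and it adds $O(\sqrt{\log r})$ to the loss. It remains to handle graphs on at most $N_0$ vertices, where $\log N_0=\Theta(\log r)$. We do so in one of two ways.

The first uses Räcke's theorem [Räc08]. For a graph on $N\ge2$ vertices, it gives in polynomial time a convex combination of edge-weighted trees whose leaves are the vertices, with the following property. For every set $Y$, the minimum cost of separating $Y$ from the other leaves is at least $\delta(Y)$ in each tree, and is $O(\log N)\delta(Y)$ on average. On each tree, dynamic programming minimizes this cost plus the price, for every weight. Keeping the best result over the trees gives loss $O(\log r)$. This is $O(\beta)$ if $t<2^{80}$ or $\ln N_0\ge\ln^{3/2}t$.

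In the remaining case we recurse. A graph on at most $t$ vertices is solved by exhaustive search, with loss $1$. For a graph on $N$ vertices with $t<N\le N_0$, perform a shrinking step with $K=N/\sqrt t$ and $L=\frac18\ln t$. The parts have at most $1024Nt^{-3/8}\le Nt^{-1/4}$ vertices, so there are at most $4\ln N_0/\ln t$ levels of shrinking. Each level adds $O(\ln N_0/\sqrt{\ln t})$ to the loss, for a total of
$$1+O(\log^2r/\log^{3/2}t)=O(\beta).$$
Each call makes $N_0^{O(\sqrt t)}$ recursive calls. Since $\ln N_0<\ln^{3/2}t$, the total number of calls is $\exp(O(\sqrt t\,\ln^2t))=2^{O(t)}$. $\square$

**Proof of Theorem 1:** The combining stage applies Lemma 7 to the partition of Lemma 6, with $A=\emptyset$ and $p=0$. Lemma 9 supplies the tables. By Lemmas 4 and 6, with probability at least $e^{-t}/2$ there is a graph $G_i$ in which $S$ is a set of weight $k$ and $\kappa(S)=O(\sqrt{\log r})b$. For this graph we obtain a set $X$ of weight exactly $k$ with
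$$\delta(X)\le O(\beta)\,\delta(S)+\kappa(S)=O(\beta)\,b.$$
One run takes time $2^{O(t)}\mathrm{poly}(n)$. We make $\lceil2ne^t\rceil$ independent runs for each $b'$, and return the set of least original cost. The failure probability is at most $e^{-n}$. $\square$

## 3 Finding an improving set

We now prove Lemma 5. When no certificate exists, duality gives vectors $\sigma_v$ and a metric $\rho$ such that
$$\|\sigma_u-\sigma_v\|^2\le\rho(u,v)\qquad\text{for all }u,v. \tag{5}$$
The first step is to approximate these vectors by a Lipschitz map. The square root in Theorem 1 originates here.

**Lemma 10** *Let $(U,\rho)$ be a finite metric space, with vectors satisfying (5) and $\|\sigma_v\|\le2$. Let $U^+\subseteq U$, and suppose that every closed ball of radius $1$ contains at most $M$ points of $U^+$, where $M\ge2$. Then there are vectors $y_u$, $u\in U$, such that*
$$\|y_u-\sigma_u\|^2\le\tfrac1{32}\qquad\text{for }u\in U^+,$$
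$$\|y_u-y_{u'}\|^2\le O(\ln M)\,\rho(u,u')^2\qquad\text{for }u,u'\in U.$$

**Proof:** Let $\varepsilon=1/32$ and $q=1+1/\ln(2M+1)$. Add an index $o$ with $\sigma_o=0$. For $u\in U$, put $\pi_u(o)=4$ and $\pi_u(v)=20\rho(u,v)$ for $v\in U^+$. For a probability distribution $\omega$ on $U^+\cup\{o\}$, let $y(\omega)=\sum_v\omega_v\sigma_v$ and
$$\Phi_u(\omega)=\|y(\omega)\|^2+\sum_v\omega_v\big(\pi_u(v)-\|\sigma_v\|^2\big)+\varepsilon\|\omega\|_q^2.$$
Let $\omega^u$ minimize this convex function, and set $y_u=y(\omega^u)$.

*Accuracy.* We have $\pi_u(v)\ge\|\sigma_v-\sigma_u\|^2$ for every index $v$, including $o$. Substituting this and expanding the squares gives $\Phi_u(\omega)\ge\|y(\omega)-\sigma_u\|^2$. If $u\in U^+$, the point mass at $u$ has value $\varepsilon$. This proves the first assertion.

*Support.* On the simplex, the partial derivatives of $\|\omega\|_q^2$ lie in $[0,2]$. So the partial derivative of $\Phi_u$ at the index $o$ is at most $4+2\varepsilon$, while at $v\in U^+$ it is at least $20\rho(u,v)-12$. A minimizer puts mass only on indices with the least partial derivative. Hence $\omega^u_v=0$ when $\rho(u,v)>1$.

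It follows that $\zeta=\omega^{u'}-\omega^u$ has at most $2M+1$ nonzero entries. By Hölder's inequality, $\|\zeta\|_1\le e\|\zeta\|_q$.

*The Lipschitz bound.* For $1<q\le2$, the function $\|\cdot\|_q^2$ exceeds its linear approximation, at displacement $\zeta$, by at least $(q-1)\|\zeta\|_q^2$ [BCL94]. By the optimality of $\omega^u$,
$$\Phi_u(\omega^{u'})-\Phi_u(\omega^u)\ge\|y_u-y_{u'}\|^2+\varepsilon(q-1)\|\zeta\|_q^2.$$
Add the same inequality with $u$ and $u'$ exchanged. The left sides sum to $\sum_v\zeta_v(\pi_u(v)-\pi_{u'}(v))$, which is at most $20e\,\rho(u,u')\|\zeta\|_q$. Therefore
$$\|y_u-y_{u'}\|^2\le10e\,\rho(u,u')\|\zeta\|_q-\varepsilon(q-1)\|\zeta\|_q^2\le\frac{25e^2}{\varepsilon(q-1)}\,\rho(u,u')^2.\qquad\square$$

Next we treat vectors of comparable lengths. Write $\ell(U)=\sum c_{uv}\rho(u,v)$, where the sum is over the edges inside $U$.

**Lemma 11** *Let $K,L,\alpha$ be as in Lemma 5, with $C_0$ sufficiently large. Suppose that a vertex set $U$ with $\kappa(U)>0$ carries a metric and vectors satisfying (5) and $1\le\|\sigma_v\|\le2$, and that*
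$$\delta(U)+\ell(U)\le\frac{12\,\kappa(U)}\alpha,\qquad\sum_{v\in U}\kappa_v\sigma_v\sigma_v^{\mathsf T}\preceq\frac{8K\,\kappa(U)}{|U|}\,I. \tag{6}$$
*Then in polynomial time we can find $Q\subseteq U$ with $|Q|\le1024Ke^L$ and $\kappa(Q)>2\delta(Q)$.*

**Proof:** In this proof let $N=|U|$. Scale $c$ and $\kappa$ by a common factor so that $\kappa(U)=N$. The constants hidden in $O(\cdot)$ below do not depend on $C_0$.

Let $U^+=\{v\in U:\kappa_v\ge1/2\}$, so that $\kappa(U^+)\ge N/2$. If $\rho(u,v)\le1$, then (5) gives $\langle\sigma_v,\sigma_u/\|\sigma_u\|\rangle\ge1/2$. By (6), a ball of radius $1$ thus contains at most $64K$ points of $U^+$. Let $y_v$ be the vectors of Lemma 10. Define
$$m_v=1+\kappa_v+\frac\alpha{12}\sum_{u\in U}c_{uv}\rho(u,v),$$
and note that $m(U)\le4N$.

We claim that in every $W\subseteq U$ with $\kappa(W\cap U^+)\ge N/4$, we can find a nonempty set $Q$ with
$$|Q|\le1024Ke^L,\qquad c(Q,W\setminus Q)\le m(Q)/100. \tag{7}$$
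The claim implies the lemma. Start with $W=U$ and remove such sets until $\kappa(W\cap U^+)<N/4$. The removed sets satisfy $\sum\kappa(Q)>N/4$. For $C_0\ge300$ we have $\alpha\ge300$, so they also satisfy
$$\sum\delta(Q)\le\delta(U)+2m(U)/100<N/8.$$
One of them therefore has $\kappa(Q)>2\delta(Q)$.

To prove the claim, consider functions on $W$ with the norm and energy
$$\|f\|_m^2=\sum_{v\in W}m_vf_v^2,\qquad\mathcal E(f)=\sum_{uv\subseteq W}\frac{c_{uv}}{\rho(u,v)}(f_u-f_v)^2.$$
Both extend to vector-valued functions by summing over coordinates. Let $\lambda_i$ and $\varphi_i$ be the eigenvalues and orthonormal eigenfunctions of $\mathcal E$ with respect to $\|\cdot\|_m$.

*There are many small eigenvalues.* By Lemma 10 and (6), $\mathcal E(y)=O(N\ln K/\alpha)$. Choose $\lambda=\Theta(\ln K/\alpha)$ so that this bound gives $\mathcal E(y)\le\lambda N/32$. Let $d$ be the number of eigenvalues that are at most $\lambda$. Project each coordinate of $y$ onto the corresponding eigenfunctions, obtaining $\bar y$. Then $\|y-\bar y\|_m^2\le N/32$, and so
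$$\sum_{v\in W\cap U^+}\kappa_v\|\sigma_v-\bar y_v\|^2\le2\cdot\frac N{32}+2\cdot\frac N{32}=\frac N8.$$
The vectors $\bar y_v$ span a space of dimension at most $d$. Let $\Pi$ be the orthogonal projection onto it. Using $\|\sigma_v\|\ge1$ for the lower bound and (6) for the upper bound,
$$\frac N4-\frac N8\le\sum_{v\in W\cap U^+}\kappa_v\|\Pi\sigma_v\|^2\le8Kd.$$
Hence $d\ge N/(64K)$.

*Some function has small support and low energy.* This step follows [ABS15, OW12]. Let $\tau=L/(2\lambda)$, and consider the heat kernel
$$h_z(v)=\sum_ie^{-\tau\lambda_i}\varphi_i(z)\varphi_i(v).$$
It is the transition density of a continuous time random walk, so $h_z\ge0$ and $\sum_vm_vh_z(v)=1$. Put $\vartheta=\sum_ie^{-2\tau\lambda_i}$. Then
$$\sum_zm_z\|h_z\|_m^2=\vartheta\ge de^{-L}\ge\frac N{64Ke^L}.$$
Jensen's inequality, applied with the probabilities $e^{-2\tau\lambda_i}/\vartheta$, gives
$$\sum_zm_z\mathcal E(h_z)=\sum_i\lambda_ie^{-2\tau\lambda_i}\le\frac\vartheta{2\tau}\ln\frac{N}\vartheta=O\!\left(\frac{\ln^2K}{\alpha L}\right)\vartheta.$$

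Let $\theta=\vartheta/(16N)$ and $f_z=\max\{h_z-\theta,0\}$. Since $m_v\ge1$, the support of $f_z$ has at most $1/\theta\le1024Ke^L$ vertices. Truncation does not increase energy. Also $f_z^2\ge h_z^2-2\theta h_z$, so
$$\sum_zm_z\|f_z\|_m^2\ge\vartheta-2\theta m(W)\ge\vartheta/2.$$
Thus some nonzero $f=f_z$ has $\mathcal E(f)=O(\ln^2K/(\alpha L))\,\|f\|_m^2$.

*A level set satisfies (7).* By the Cauchy–Schwarz inequality and the definition of $m$,
$$\begin{aligned}\sum_{uv\subseteq W}c_{uv}|f_u^2-f_v^2|&\le\Big(\mathcal E(f)\sum_{uv\subseteq W}c_{uv}\rho(u,v)(f_u+f_v)^2\Big)^{1/2}\\&\le\Big(\mathcal E(f)\cdot\frac{24}\alpha\|f\|_m^2\Big)^{1/2}=O\!\left(\frac{\ln K}{\alpha\sqrt L}\right)\|f\|_m^2.\end{aligned}$$
For large $C_0$ this is at most $\|f\|_m^2/100$. Let $Q_s=\{v:f_v^2>s\}$. The left side equals $\int_0^\infty c(Q_s,W\setminus Q_s)\,ds$, and $\|f\|_m^2=\int_0^\infty m(Q_s)\,ds$. So some nonempty $Q_s$ satisfies (7). We find such a set by scanning the level sets of all the functions $h_z$. The vectors $y_v$ are needed only in the analysis. $\square$

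**Proof of Lemma 5:** The routable demands and the family $\mathcal B$ are compact and convex. By the minimax theorem,
$$\max_{H,B}\lambda_{\min}(\alpha\mathcal L_H+B-D)=\min_{\substack{M\succeq0\\ \operatorname{tr}M=1}}\Big(\alpha\max_H\langle\mathcal L_H,M\rangle+\max_B\langle B,M\rangle-\langle D,M\rangle\Big).$$
Write $M$ as the Gram matrix of vectors $\sigma_v$. By linear programming duality for multicommodity flow, $\max_H\langle\mathcal L_H,M\rangle$ is the minimum of $\ell(V)$ over the semimetrics $\rho$ that satisfy (5). With the expressions for $\max_B\langle B,M\rangle$ given below, both sides are semidefinite programs of polynomial size.

Solve both programs to within $\xi/2$. We obtain either outcome (b), or vectors and a semimetric satisfying (5) and
$$\sum_v\kappa_v\|\sigma_v\|^2>\alpha\ell(V)+\max_{B\in\mathcal B}\langle B,M\rangle+\xi\sum_v\|\sigma_v\|^2. \tag{8}$$
Assume the latter. Since (8) is strict, we may increase all distances between distinct vertices by a tiny constant, making $\rho$ a metric.

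*The two families.* For $\mathcal B_1$, the maximum in (8) equals
$$J=\frac NK\Big\|\sum_v\kappa_v\sigma_v\sigma_v^{\mathsf T}\Big\|,$$
where the norm is the operator norm.

For $\mathcal B_2$, semidefinite duality shows that the maximum is the least value of $\sum_v\mu_v^2\nu_v/(\xi K)$ subject to $M\preceq\mathrm{Diag}(\nu)$. Take a feasible $\nu>0$ for which (8) still holds with this value. Feasibility is equivalent to $\sum_v\sigma_v\sigma_v^{\mathsf T}/\nu_v\preceq I$.

Now reset $\kappa_v$ to zero whenever $\kappa_v\|\sigma_v\|^2\le\mu_v^2\nu_v/(\xi K)$. It suffices to reach outcome (a) for this smaller $\kappa$. Every vertex that keeps a positive $\kappa_v$ has $\kappa_v/\|\sigma_v\|^2\le\xi K/\nu_v$, because $\kappa_v\le\mu_v$. Hence
$$\sum_{v:\,\kappa_v>0}\kappa_v\frac{\sigma_v\sigma_v^{\mathsf T}}{\|\sigma_v\|^2}\preceq\xi K\,I. \tag{9}$$
In this case put $J=\xi\sum_v\|\sigma_v\|^2$. The reset lowers the left side of (8) by at most $\sum_v\mu_v^2\nu_v/(\xi K)$. So for both families we now have
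$$\sum_v\kappa_v\|\sigma_v\|^2>\alpha\ell(V)+J. \tag{10}$$

*Choosing a scale.* Let $a_v=\min_u\{\|\sigma_u\|^2+\rho(u,v)\}$. Then $|a_u-a_v|\le\rho(u,v)$. Moreover $a_v\le\|\sigma_v\|^2\le2a_v$, since $\|\sigma_v\|^2\le2\|\sigma_u\|^2+2\rho(u,v)$ by (5). For $s>0$, define
$$U_s=\{v:s\le a_v<2s\},\qquad\Gamma_s=\frac1s\Big\|\sum_{v\in U_s}\kappa_v\sigma_v\sigma_v^{\mathsf T}\Big\|.$$
A vertex $v$ lies in $U_s$ exactly when $s\in(a_v/2,a_v]$. Integrating over $s>0$, one vertex or edge at a time, gives
$$\int\kappa(U_s)\,ds\ge\frac14\sum_v\kappa_v\|\sigma_v\|^2,$$
$$\int\Big(\delta(U_s)+\frac{\ell(U_s)}s\Big)ds\le\Big(\frac32+\ln2\Big)\ell(V)\le3\ell(V).$$
We also have $\int|U_s|\Gamma_s\,ds\le2KJ$. For $\mathcal B_1$ this follows from $\Gamma_s\le KJ/(Ns)$ and $\int|U_s|\,ds/s\le N\ln2$. For $\mathcal B_2$ it follows from $\Gamma_s\le4\xi K$, which holds by (9), and $\int|U_s|\,ds\le\frac12\sum_v\|\sigma_v\|^2$.

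Together with (10), these three bounds show that for some $s$,
$$4\kappa(U_s)>\frac\alpha3\Big(\delta(U_s)+\frac{\ell(U_s)}s\Big)+\frac{|U_s|\,\Gamma_s}{2K}.$$
On an interval where $U_s$ is constant, the right side is nonincreasing in $s$. So it suffices to try the positive values among $a_v$ and $a_v/2$. For such an $s$, the set $U_s$ with the vectors $\sigma_v/\sqrt s$ and the metric $\rho/s$ satisfies the hypotheses of Lemma 11. That lemma gives outcome (a). $\square$

## 4 Extensions

**Cuts with terminals.** Suppose that the $k$ chosen vertices must include a given vertex $s_0$ and exclude a given vertex $s_1$. Theorem 1 holds for this variant too, relative to its own optimum $S$. The case of cost zero is again a subset sum problem.

Otherwise, in the combining stage, give $s_0$ the price $-n^4$ and $s_1$ the price $n^4$, and let each cluster have the total price of its vertices. In a successful run, Lemma 7 yields $\delta(X)+p(X)\le O(\beta)b-n^4<0$. This forces $s_0\in X$ and $s_1\notin X$, and then $\delta(X)=O(\beta)b$. We return the cheapest candidate that respects the terminals.

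**Vertex weights.** Suppose that the vertices have nonnegative integer weights bounded by a polynomial in $n$, and that we seek a set of weight exactly $w$. Let the weight of a cluster be the total weight of its vertices. Weights enter only the dynamic programs, and Lemmas 4 and 6 need only an upper bound $k$ on the number of vertices of $S$.

Thus, for any given $k$, the algorithm finds with high probability a set of weight $w$ whose cost is at most $O(\beta)$ times that of the best set of weight $w$ with at most $k$ vertices, provided such a set exists. The set it returns may have more than $k$ vertices.
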